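# A short proof of the duality-gap bound for stochastic saddle-point optimization with unbounded gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Neu and Okolo (2024) that bounds the expected duality gap of regularized stochastic mirror descent-ascent. It allows unbounded domains, noise that grows with the iterates, and comparators that depend on the whole run. We give a short, self-contained proof for general Bregman divergences, with the original tuning and constants. The original argument handles data-dependent comparators by analyzing a second online learning algorithm, whereas ours takes conditional expectations of the comparator. This also removes a step of the original proof that fails for general norms. The guarantees for bilinear games and for average-reward MDPs follow from the same calculation.

## 1. Introduction

This paper concerns stochastic first-order methods for convex-concave problems $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ on possibly unbounded domains. Already for $f(x,y)=x^\top My+b^\top x-c^\top y$, each player's gradient grows with the other player's iterate, so the gradient norms in the usual regret bounds are uncontrolled. Neu and Okolo (2024) showed that a quadratic penalty centered at the initial point cancels these norms. Their bound holds in Bregman geometries and against comparators chosen after the run. Our aim is to prove it as simply as possible.

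The delicate part is the comparator. Let $z_t$ be the iterate, $g_t$ the gradient and $\tilde g_t$ its unbiased estimate. Mirror descent controls $\sum_t\langle\tilde g_t,z_t-z^*\rangle$, but the duality gap requires $\sum_t\langle g_t,z_t-z^*\rangle$. When $z^*$ depends on the noise, these sums have different means. Neu and Okolo bound the difference with the ghost iterates of Nemirovski et al. (2009): they run a second mirror descent on the losses $g_t-\tilde g_t$ and bound its regret. They then pass from centered to uncentered moments through

$$\mathbb E_t\|\tilde g_t-g_t\|_*^2\le \mathbb E_t\|\tilde g_t\|_*^2, \tag{1}$$

where $\mathbb E_t$ conditions on the history before round $t$. Inequality (1) holds for Euclidean norms, but in $\ell_\infty$ it can fail by a factor close to four (Appendix C).

We replace these steps by one identity. With $m_t=\mathbb E_t[z^*]$, the tower rule gives

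$$\mathbb E\langle g_t-\tilde g_t,\;z_t-z^*\rangle=\mathbb E\langle\tilde g_t,\;m_{t+1}-m_t\rangle .$$

After Young's inequality, the contribution of the martingale $(m_t)$ telescopes. There is no second algorithm to define or analyze. Moreover, the right-hand side contains $\tilde g_t$ itself, so (1) is never needed.

The ingredients come from earlier work. The cancellation of gradient norms is due to Neu and Okolo (2024) and, for exact gradients in Euclidean space, to Jacobsen and Cutkosky (2023). Alacaoglu, Malitsky and Wright (2025) gave a direct analysis of this mechanism as a Halpern iteration, with time-varying parameters. Their argument expands squared Euclidean distances and does not cover the Bregman statement. We take the one-step inequality for composite mirror descent from Duchi et al. (2010), and the weighted product norm from Nemirovski et al. (2009).

For data-dependent comparators in general geometries, ghost iterates remain the standard tool (see, e.g., Calo et al., 2025; Abronin et al., 2026, Lemma 3.7). A familiar alternative bounds the summed noise by orthogonality in Euclidean space, or more generally by smoothness of the Fenchel conjugate, as in Kakade et al. (2008). The general version needs the duality between strong convexity and smoothness, and in its usual form it again yields centered moments.

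Our martingale is borrowed from the Bayesian analysis of bandits, where $m_t$ is the posterior mean of the optimal action (Russo and Van Roy, 2016). Lattimore and Szepesvári (2019, Theorem 3) telescope its Bregman increments, an argument close to the martingale cotype inequality of Pisier (1975). Zimmert and Lattimore (2019) use essentially our tower-rule computation to analyze a learner whose mean action is $m_t$. What we add is the observation that this device can replace the ghost iterates, and that it yields exactly the moments that the penalty cancels.

**Notations.** The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The Bregman divergence of $\omega$ is $D(u\|v)=\omega(u)-\omega(v)-\langle\nabla\omega(v),u-v\rangle$. An expression such as $\mathbb E\|g\|^2$ always denotes a second moment.

## 2. Preliminaries

Let $\mathcal X\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^n$ be convex, and let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be convex in $x$ and concave in $y$.

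**Definition 2.1 (stochastic oracle).** Let $(\mathcal F_t)_{t=0}^T$ be the interaction history, with $\mathcal F_0$ trivial, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. At the $\mathcal F_{t-1}$-measurable point $(x_t,y_t)$, the oracle returns $\mathcal F_t$-measurable vectors $\tilde g_x(t)$ and $\tilde g_y(t)$. The mean $g_x(t)=\mathbb E_t\tilde g_x(t)$ is a subgradient of $f(\cdot,y_t)$ at $x_t$. The mean $g_y(t)=\mathbb E_t\tilde g_y(t)$ is a supergradient of $f(x_t,\cdot)$ at $y_t$.

**Definition 2.2 (duality gap).** An *adaptive comparator* is any $\mathcal F_T$-measurable point $(x^*,y^*)\in\mathcal X\times\mathcal Y$. With $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ and $\bar y_T=\frac1T\sum_{t=1}^Ty_t$, the duality gap against it is

$$G(x^*,y^*)=f(\bar x_T,y^*)-f(x^*,\bar y_T).$$

We need two elementary facts about Bregman divergences. Expanding the definition gives the three-point identity

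$$D(u\|w)-D(u\|v)-D(v\|w)=\langle\nabla\omega(v)-\nabla\omega(w),\,u-v\rangle. \tag{2}$$

If $\omega$ is $1$-strongly convex with respect to $\|\cdot\|$, then Young's inequality gives

$$|\langle g,u-v\rangle|\le\tfrac12\|g\|_*^2+\tfrac12\|u-v\|^2\le\tfrac12\|g\|_*^2+D(u\|v). \tag{3}$$

## 3. Algorithm and main results

We state the Euclidean bilinear case first, since the idea is easiest to see there. Appendix A contains the complete proofs of both theorems.

### 3.1 Unconstrained bilinear games

Let $f(x,y)=x^\top My+b^\top x-c^\top y$ on $\mathbb R^m\times\mathbb R^n$. The oracle returns $\tilde g_x(t)=\widehat M(t)y_t+\hat b(t)$ and $\tilde g_y(t)=\widehat M(t)^\top x_t-\hat c(t)$, built from conditionally unbiased, square-integrable estimates of $M,b,c$. For all $x,y$, they satisfy

$$\mathbb E_t\|\widehat M(t)y\|_2^2\le L_M^2\|y\|_2^2,\qquad \mathbb E_t\|\widehat M(t)^\top x\|_2^2\le L_M^2\|x\|_2^2.$$

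Given step sizes $\eta_x,\eta_y>0$, the algorithm COGDA of Neu and Okolo iterates

$$x_{t+1}=\frac{x_t-\eta_x\tilde g_x(t)+\varrho_x\eta_xx_1}{1+\varrho_x\eta_x},\qquad y_{t+1}=\frac{y_t+\eta_y\tilde g_y(t)+\varrho_y\eta_yy_1}{1+\varrho_y\eta_y}.$$

**Theorem 3.1** (Neu and Okolo, 2024, Theorem 3.1). *With $\varrho_x=4\eta_yL_M^2$ and $\varrho_y=4\eta_xL_M^2$, COGDA satisfies, for every adaptive comparator,*

$$\begin{aligned}\mathbb E\,G(x^*,y^*)\le{}&\Big(\frac1{\eta_xT}+2\eta_yL_M^2\Big)\mathbb E\|x^*-x_1\|_2^2+\Big(\frac1{\eta_yT}+2\eta_xL_M^2\Big)\mathbb E\|y^*-y_1\|_2^2\\&+\frac2T\sum_{t=1}^T\Big(\eta_x\mathbb E\|\widehat M(t)y_1+\hat b(t)\|_2^2+\eta_y\mathbb E\|\widehat M(t)^\top x_1-\hat c(t)\|_2^2\Big).\end{aligned}$$

*Proof sketch.* Consider the min player and set $m_t=\mathbb E_t[x^*]$. By the identity in the introduction, the adaptivity of $x^*$ costs

$$\sum_t\mathbb E\langle\tilde g_x(t),m_{t+1}-m_t\rangle\le\frac{\eta_x}2\sum_t\mathbb E\|\tilde g_x(t)\|_2^2+\frac1{2\eta_x}\sum_t\mathbb E\|m_{t+1}-m_t\|_2^2 .$$

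The last sum is the variance of $x^*$, which is at most $\mathbb E\|x^*-x_1\|_2^2$. So adaptivity at most doubles the two terms of the usual gradient descent bound. The other player's penalty then cancels the part of $\|\tilde g_x(t)\|_2^2$ that grows with $y_t$.

### 3.2 Sub-bilinear games and general divergences

Let $\omega_x:\mathcal X\to\mathbb R$ be $\gamma_x$-strongly convex with respect to $\|\cdot\|_x$, and let $\omega_y:\mathcal Y\to\mathbb R$ be $\gamma_y$-strongly convex with respect to $\|\cdot\|_y$. Write $D_x,D_y$ for their Bregman divergences. We take both functions to be differentiable; Remark A.2 covers those, like the entropy, that are not differentiable at the boundary. The algorithm COMIDA iterates

$$\begin{aligned}x_{t+1}&=\arg\min_{x\in\mathcal X}\Big\{\langle\tilde g_x(t),x\rangle+\frac{\varrho_x}2\|x-x_1\|_{y,*}^2+\frac1{\eta_x}D_x(x\|x_t)\Big\},\\ y_{t+1}&=\arg\min_{y\in\mathcal Y}\Big\{-\langle\tilde g_y(t),y\rangle+\frac{\varrho_y}2\|y-y_1\|_{x,*}^2+\frac1{\eta_y}D_y(y\|y_t)\Big\}.\end{aligned}$$

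The oracle is assumed to satisfy the sub-bilinear growth condition

$$\mathbb E_t\|\tilde g_x(t)\|_{x,*}^2\le L^2\big(\|y_t-y_1\|_{x,*}^2+1\big),\qquad \mathbb E_t\|\tilde g_y(t)\|_{y,*}^2\le L^2\big(\|x_t-x_1\|_{y,*}^2+1\big). \tag{4}$$

These are second moments, as in the original proof (see Appendix C). The main theorem is the following.

**Theorem 3.2** (Neu and Okolo, 2024, Theorem 3.3). *Assume (4), and let $\varrho_x=2\eta_yL^2/\gamma_y$ and $\varrho_y=2\eta_xL^2/\gamma_x$. Then COMIDA satisfies, for every adaptive comparator,*

$$\begin{aligned}\mathbb E\,G(x^*,y^*)\le{}&\frac{2\,\mathbb E D_x(x^*\|x_1)}{\eta_xT}+\frac{\varrho_x}2\mathbb E\|x^*-x_1\|_{y,*}^2\\&+\frac{2\,\mathbb E D_y(y^*\|y_1)}{\eta_yT}+\frac{\varrho_y}2\mathbb E\|y^*-y_1\|_{x,*}^2+L^2\Big(\frac{\eta_x}{\gamma_x}+\frac{\eta_y}{\gamma_y}\Big).\end{aligned}$$

The original statement also imposes sub-bilinear growth on $f$ itself, which we do not need.

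To obtain a rate, suppose that $\omega_x$ and $\omega_y$ are also strongly convex, with the same constants, for $\|\cdot\|_{y,*}$ and $\|\cdot\|_{x,*}$ respectively. The squared norms in the bound are then at most $2D_x(x^*\|x_1)/\gamma_x$ and $2D_y(y^*\|y_1)/\gamma_y$. Taking $\eta_x=\eta_y=\sqrt{\gamma_x\gamma_y/(L^2T)}$ gives

$$\mathbb E\,G(x^*,y^*)\le\frac{L\big(4\,\mathbb E[D_x(x^*\|x_1)+D_y(y^*\|y_1)]+\gamma_x+\gamma_y\big)}{\sqrt{\gamma_x\gamma_yT}}.$$

## 4. Application to average-reward Markov decision processes

Consider a finite MDP with rewards $r(s,a)\in[0,1]$ and transition kernel $P$, in which every policy $\pi$ has a unique stationary state-action distribution $\mu^\pi$. The gain $\rho^\pi=\langle\mu^\pi,r\rangle$ and the bias function $v^\pi$ satisfy the Bellman equation

$$\sum_a\pi(a|s)\big(r(s,a)+(Pv^\pi)(s,a)-v^\pi(s)\big)=\rho^\pi\quad\text{for all }s.$$

Let $\pi^*$ maximize the gain. The algorithm COMIDA-MDP works with the Lagrangian

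$$f(v,\mu)=\sum_{s,a}\mu(s,a)\big(r(s,a)+(Pv)(s,a)-v(s)\big),$$

where $v$ is unconstrained and $\mu$ lies in the simplex.

In round $t$, it draws $(s_t,a_t)\sim\mu_t$ and $s_t'\sim P(\cdot|s_t,a_t)$, and sets $\tilde g_v(t)=e_{s_t'}-e_{s_t}$. For each $(s,a)$, it also draws $s'\sim P(\cdot|s,a)$ and sets the corresponding entry of $\tilde g_\mu(t)$ to $r(s,a)+v_t(s')-v_t(s)$. Starting from $v_1=0$ and a fully supported $\mu_1$, the updates are

$$\begin{aligned}v_{t+1}&=\arg\min_v\Big\{\langle\tilde g_v(t),v\rangle+4\eta_\mu\|v\|_\infty^2+\frac1{2\eta_v}\|v-v_t\|_2^2\Big\},\\ \mu_{t+1}&=\arg\min_\mu\Big\{-\langle\tilde g_\mu(t),\mu\rangle+\frac1{\eta_\mu}D_{\rm KL}(\mu\|\mu_t)\Big\}.\end{aligned}$$

The output is the policy $\bar\pi_T(a|s)\propto\sum_{t=1}^T\mu_t(s,a)$.

**Theorem 4.1** (Neu and Okolo, 2024, Theorem 4.1). *The output policy satisfies*

$$\mathbb E\big[\rho^{\pi^*}-\rho^{\bar\pi_T}\big]\le\frac{D_{\rm KL}(\mu^{\pi^*}\|\mu_1)}{\eta_\mu T}+\eta_\mu+2\eta_v+\Big(\frac1{\eta_vT}+4\eta_\mu\Big)\mathbb E\|v^{\bar\pi_T}\|_2^2 .$$

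The proof is in Appendix B.

## 5. Discussion

The proof uses (2) and (3) twice each: once along the iterates and once along the conditional means of the comparator. Each of the two steps contributes one divergence from the initial point and half of the squared gradient norms, which accounts for the constants in Theorem 3.2. A player with a deterministic comparator pays nothing in the second step, which accounts for the smaller constants in Theorem 4.1.

The quadratic form of the penalty is never used. Lemma A.1 allows any nonnegative convex penalty that vanishes at the initial point and dominates the oracle's second moment up to an additive constant.

Our argument works only in expectation, which is all these theorems require. Ghost iterates give pathwise inequalities, and so remain useful for high-probability bounds (Rakhlin and Sridharan, 2017).

## References

- V. Abronin, A. Gasnikov and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.
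- A. Alacaoglu, Y. Malitsky and S. J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz and J. Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.
- J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.
- A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. *ICML*, 2023.
- S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19(4), 2009.
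- G. Neu and N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024. arXiv:2402.13903.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20, 1975.
- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR* 17, 2016.
- J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

## Appendix A. Proofs of the results in Section 3

### A.1 A gap bound for both players at once

On $\mathcal Z=\mathcal X\times\mathcal Y$, write $z=(x,y)$, $\tilde g_t=(\tilde g_x(t),-\tilde g_y(t))$ and $g_t=\mathbb E_t\tilde g_t$. We use the pair of dual norms

$$\|z\|^2=\frac{\gamma_x}{\eta_x}\|x\|_x^2+\frac{\gamma_y}{\eta_y}\|y\|_y^2,\qquad\|g\|_*^2=\frac{\eta_x}{\gamma_x}\|g_x\|_{x,*}^2+\frac{\eta_y}{\gamma_y}\|g_y\|_{y,*}^2 .$$

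The function $\omega(z)=\omega_x(x)/\eta_x+\omega_y(y)/\eta_y$ is $1$-strongly convex with respect to $\|\cdot\|$, and its divergence is $D=D_x/\eta_x+D_y/\eta_y$. If $H$ is the sum of the two penalties, the updates become

$$z_{t+1}=\arg\min_{z\in\mathcal Z}\big\{\langle\tilde g_t,z\rangle+H(z)+D(z\|z_t)\big\}. \tag{5}$$

**Lemma A.1.** *Let $H:\mathcal Z\to[0,\infty)$ be convex with $H(z_1)=0$. Suppose that the iterates (5) satisfy $\mathbb E\|\tilde g_t\|_*^2\le\mathbb EH(z_t)+\sigma_t$ for finite constants $\sigma_t$. Then, for every adaptive comparator $z^*$,*

$$\mathbb E\,G(z^*)\le\frac{2\,\mathbb ED(z^*\|z_1)}T+\mathbb EH(z^*)+\frac1T\sum_{t=1}^T\sigma_t .$$

*Proof.* We may assume that the right-hand side is finite. Integrability is checked at the end.

*The iterates.* The optimality condition for (5) says that, for all $z\in\mathcal Z$,

$$\langle\tilde g_t,z_{t+1}-z\rangle\le H(z)-H(z_{t+1})+\langle\nabla\omega(z_{t+1})-\nabla\omega(z_t),\,z-z_{t+1}\rangle .$$

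Rewrite the last term by (2), and add the inequality $\langle\tilde g_t,z_t-z_{t+1}\rangle\le\frac12\|\tilde g_t\|_*^2+D(z_{t+1}\|z_t)$ from (3). This gives

$$\langle\tilde g_t,z_t-z\rangle\le\tfrac12\|\tilde g_t\|_*^2+H(z)-H(z_{t+1})+D(z\|z_t)-D(z\|z_{t+1}). \tag{6}$$

*The comparator.* Let $m_t=\mathbb E_t[z^*]$. This is a martingale in the convex set $\mathcal Z$, with $m_{T+1}=z^*$. The vectors $z_t,g_t,m_t$ are $\mathcal F_{t-1}$-measurable and $\tilde g_t$ is $\mathcal F_t$-measurable, so the tower rule gives

$$\mathbb E\langle g_t-\tilde g_t,z_t\rangle=0,\qquad\mathbb E\langle\tilde g_t,z^*\rangle=\mathbb E\langle\tilde g_t,m_{t+1}\rangle,\qquad\mathbb E\langle g_t,z^*\rangle=\mathbb E\langle g_t,m_t\rangle=\mathbb E\langle\tilde g_t,m_t\rangle .$$

Combining these and applying (3),

$$\begin{aligned}\mathbb E\langle g_t-\tilde g_t,z_t-z^*\rangle&=\mathbb E\langle\tilde g_t,m_{t+1}-m_t\rangle\\&\le\tfrac12\mathbb E\|\tilde g_t\|_*^2+\mathbb ED(m_{t+1}\|m_t)\\&=\tfrac12\mathbb E\|\tilde g_t\|_*^2+\mathbb ED(m_{t+1}\|z_1)-\mathbb ED(m_t\|z_1).\end{aligned} \tag{7}$$

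The last line is (2), since $\mathbb E_t\langle\nabla\omega(m_t)-\nabla\omega(z_1),m_{t+1}-m_t\rangle=0$.

*Summation.* Since $f$ is convex-concave,

$$T\,G(z^*)\le\sum_{t=1}^T\big(f(x_t,y^*)-f(x^*,y_t)\big)\le\sum_{t=1}^T\langle g_t,z_t-z^*\rangle .$$

Sum (6) over $t$ at $z=z^*$, drop the term $-D(z^*\|z_{T+1})$, and take expectations. Adding the sum of (7) yields

$$T\,\mathbb E\,G(z^*)\le2\,\mathbb ED(z^*\|z_1)-D(m_1\|z_1)+T\,\mathbb EH(z^*)+\sum_{t=1}^T\mathbb E\big[\|\tilde g_t\|_*^2-H(z_{t+1})\big]. \tag{8}$$

By hypothesis, the last sum is at most $\sum_t\sigma_t+H(z_1)-\mathbb EH(z_{T+1})\le\sum_t\sigma_t$. Since $D(m_1\|z_1)\ge0$, the bound follows.

*Integrability.* At $z=z_t$, inequality (6) gives

$$H(z_{t+1})+\tfrac12\|z_{t+1}-z_t\|^2\le H(z_t)+\tfrac12\|\tilde g_t\|_*^2 .$$

By the hypothesis and induction, $H(z_t)$ is integrable and $z_t,\tilde g_t,g_t$ are square integrable. Strong convexity and Jensen's inequality give $\frac12\mathbb E\|m_t-z_1\|^2\le\mathbb ED(m_t\|z_1)\le\mathbb ED(z^*\|z_1)<\infty$ for $t\le T+1$. This justifies the expectations taken above. ∎

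**Remark A.2.** The lemma needs $\omega$ to be differentiable only at the iterates. To see this, we argue as Lattimore and Szepesvári (2019) do. For $\phi=D(\cdot\|z_1)$ and $\lambda\in(0,1)$, Jensen's inequality and strong convexity give

$$\phi(m_t)\le\mathbb E_t\phi\big((1-\lambda)m_t+\lambda m_{t+1}\big)\le(1-\lambda)\phi(m_t)+\lambda\mathbb E_t\phi(m_{t+1})-\tfrac{\lambda(1-\lambda)}2\mathbb E_t\|m_{t+1}-m_t\|^2 .$$

Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ yields $\frac12\mathbb E_t\|m_{t+1}-m_t\|^2\le\mathbb E_t\phi(m_{t+1})-\phi(m_t)$. The final bound in (7) now follows from the first inequality in (3).

### A.2 Proof of Theorem 3.1

COGDA is (5) with $\omega_x=\omega_y=\frac12\|\cdot\|_2^2$, $\gamma_x=\gamma_y=1$ and

$$H(z)=2\eta_yL_M^2\|x-x_1\|_2^2+2\eta_xL_M^2\|y-y_1\|_2^2 .$$

Writing $\tilde g_x(t)=\widehat M(t)(y_t-y_1)+\big(\widehat M(t)y_1+\hat b(t)\big)$ gives

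$$\mathbb E\|\tilde g_x(t)\|_2^2\le2L_M^2\,\mathbb E\|y_t-y_1\|_2^2+2\,\mathbb E\|\widehat M(t)y_1+\hat b(t)\|_2^2,$$

and symmetrically for $\tilde g_y(t)$. So Lemma A.1 applies with

$$\sigma_t=2\eta_x\mathbb E\|\widehat M(t)y_1+\hat b(t)\|_2^2+2\eta_y\mathbb E\|\widehat M(t)^\top x_1-\hat c(t)\|_2^2,$$

and its conclusion is the stated bound. ∎

### A.3 Proof of Theorem 3.2

With the prescribed $\varrho_x$ and $\varrho_y$, COMIDA is (5) with

$$H(z)=\frac{\eta_yL^2}{\gamma_y}\|x-x_1\|_{y,*}^2+\frac{\eta_xL^2}{\gamma_x}\|y-y_1\|_{x,*}^2 .$$

Adding the two inequalities in (4), with weights $\eta_x/\gamma_x$ and $\eta_y/\gamma_y$, gives

$$\mathbb E_t\|\tilde g_t\|_*^2\le H(z_t)+L^2\Big(\frac{\eta_x}{\gamma_x}+\frac{\eta_y}{\gamma_y}\Big).$$

So Lemma A.1 applies, and its conclusion is the stated bound. ∎

## Appendix B. Proof of Theorem 4.1

Take $z^*=(v^{\bar\pi_T},\mu^{\pi^*})$. Stationarity of $\mu^{\pi^*}$ gives $f(\bar v_T,\mu^{\pi^*})=\rho^{\pi^*}$. Averaging the Bellman equation of $\bar\pi_T$ over the state marginal of $\bar\mu_T$ gives $f(v^{\bar\pi_T},\bar\mu_T)=\rho^{\bar\pi_T}$. Hence $G(z^*)=\rho^{\pi^*}-\rho^{\bar\pi_T}$.

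The algorithm is (5) with $H(v,\mu)=4\eta_\mu\|v\|_\infty^2$. The geometry is Euclidean for $v$ and entropic for $\mu$. The negative entropy is $1$-strongly convex for $\ell_1$ by Pinsker's inequality, and Remark A.2 applies because each $\mu_t$ has full support. There are finitely many sample paths, so integrability is automatic.

The $\mu$-component of $m_t$ always equals $\mu^{\pi^*}$. We may therefore delete the $\mu$-component of $\tilde g_t$ in (7) before applying Young's inequality. Then (8) holds with $\|\tilde g_t\|_*^2$ replaced by

$$\eta_v\|\tilde g_v(t)\|_2^2+\frac{\eta_\mu}2\|\tilde g_\mu(t)\|_\infty^2\le2\eta_v+\frac{\eta_\mu}2\big(1+2\|v_t\|_\infty\big)^2\le2\eta_v+\eta_\mu+H(z_t).$$

The last sum in (8) is thus at most $T(2\eta_v+\eta_\mu)$. The remaining terms satisfy

$$2\,\mathbb ED(z^*\|z_1)-D(m_1\|z_1)\le\frac{\mathbb E\|v^{\bar\pi_T}\|_2^2}{\eta_v}+\frac{D_{\rm KL}(\mu^{\pi^*}\|\mu_1)}{\eta_\mu},\qquad H(z^*)\le4\eta_\mu\|v^{\bar\pi_T}\|_2^2 .$$

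Dividing by $T$ completes the proof. ∎

## Appendix C. Auxiliary examples

Neither example is used in the proofs.

**Centering can increase the second moment.** Inequality (1) appears in the proof of Corollary D.2 of Neu and Okolo (2024). Let $\tilde g=\mathbf 1-2e_I\in\mathbb R^d$, with $d\ge3$ and $I$ uniform on $\{1,\dots,d\}$. Then $\|\tilde g\|_\infty=1$, while $\|\tilde g-\mathbb E\tilde g\|_\infty=2-2/d>1$. So (1) fails in $\ell_\infty$. Appendix A shows that their theorem nevertheless holds with its stated constants.

**Condition (4) must bound second moments.** The original display of (4) places the square outside the expectation, while the original proof uses it inside. Only the second reading makes the theorem true.

Take $f(x,y)=x$ on $[-1,0]^2$ with the Euclidean geometry, $x_1=y_1=0$ and $\eta_x=\eta_y=T^{-1/2}$. Let $\tilde g_y(t)=0$. Independently in each round, let $\tilde g_x(t)$ equal $2T$ with probability $1/(2T)$ and $0$ otherwise. The first-moment condition holds with $L=1$.

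The gap $G(-1,0)=\bar x_T+1$ is nonnegative. It equals $1$ when all gradient estimates vanish, which happens with probability at least $1/2$. The bound of Theorem 3.2 would be $4/\sqrt T$, which is less than $1/2$ for $T>64$.
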